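# The Approximation Threshold of Clustering with Cosine Similarity and Pearson Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $k$-clustering with respect to cosine similarity, also known as spherical $k$-means. Given $n$ vectors in $\mathbb R^d$, the task is to choose $k$ centers that maximize the total cosine between each vector and its most similar center. Clustering by Pearson correlation is an equivalent problem. We determine the approximability of these problems exactly, for every $k\ge2$. Let $g_1,\dots,g_k$ be independent standard Gaussians and let
$$\alpha_k=\frac{\sqrt k}{k-1}\,\mathrm E\max_{i\le k}g_i=(1+o(1))\sqrt{\frac{2\ln k}{k}} .$$
We give a randomized $(1-\epsilon)\alpha_k$-approximation algorithm whose running time is polynomial in $n$, $d$, $k$ and $1/\epsilon$. We also prove that ratio $\alpha_k+\epsilon$ is NP-hard for all fixed $k$ and $\epsilon>0$. The algorithm rounds a semidefinite program with a random regular simplex in a suitably chosen random subspace. The lower bound uses neither the Unique Games Conjecture nor the Small Set Expansion Hypothesis. It follows from a general hardness theorem for Lipschitz functions of $k$ linear projections.

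## 1 Introduction

A clustering groups objects so that each object resembles the representative of its group. What resemblance means depends on the data. Text documents and learned embeddings are usually compared by the cosine of their angle. Gene expression profiles and time series are often compared by their Pearson correlation, which is the cosine after the means have been subtracted.

For both measures the standard objective is the total similarity of the objects to their representatives. It is optimized in practice by the spherical $k$-means heuristic of Dhillon and Modha [10], which has no approximation guarantee.

Much more is known for distance-like measures. For fixed $k$, there are approximation schemes and small weak coresets for Euclidean $k$-means [21, 12] and for a large class of Bregman divergences [3, 2]. Ackermann and Blömer end their paper [2] by asking whether Pearson correlation and cosine similarity also admit $(1+\epsilon)$-approximation algorithms and coreset constructions.

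In this paper we settle the approximability of the similarity objective. For every $k\ge 2$ we find the best ratio achievable in polynomial time. It is the normalized Gaussian width of the regular simplex with $k$ vertices, and it tends to zero as $k$ grows.

**1.1 Related work.** For unit vectors, $1-\cos(p,c)=\frac12\|p-c\|^2$. So minimizing the total *dissimilarity* $1-\cos$ is a $k$-means problem on the sphere, and $k$-means techniques apply to it, see e.g. [11]. The two objectives have the same optimal solutions, but not the same approximate solutions. A $(1+\epsilon)$-approximation of the dissimilarity may lose about $\epsilon n$ in similarity. This is all of the similarity when typical cosines are small, as they can be in high dimension. Our results concern the similarity.

Maximizing the similarity is the segmentation problem of Kleinberg, Papadimitriou and Raghavan [20] for the Euclidean ball. For $k=2$ and inputs that sum to zero, it amounts to computing an $\ell_2\to\ell_1$ operator norm. Here Nesterov's algorithm [24] has ratio $\sqrt{2/\pi}=\alpha_2$. Briët, Regev and Saket [6], building on [15], showed that improving on this is NP-hard. Nesterov's algorithm also yields ratio $\sqrt{2/(\pi k)}$ for $k$ clusters. To our knowledge, no tight bound was known for any $k\ge3$, and a constant ratio independent of $k$ had not been ruled out.

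The closest problem with a known threshold is the kernel clustering problem of Khot and Naor [18, 19]. In its basic case one maximizes the sum of the *squared* lengths of the cluster sums, whereas we maximize the sum of the lengths. The two problems behave differently. The ratio for kernel clustering stays bounded away from zero, and rounding with a regular simplex, introduced by Frieze and Jerrum [13], is suboptimal there for $k\ge4$. Naor, Regev and Vidick [23] round semidefinite programs to subspaces of prescribed dimension, at the loss of a constant factor. We cannot afford such a loss.

Finally, Mulgund [22] recently proved the Simplex Mean Width Conjecture. We use his theorem to evaluate the constant in our lower bound.

**1.2 Our results.** Let $P$ be a multiset of $n$ nonzero vectors in $\mathbb Q^d$. For a finite set $C$ of nonzero vectors let
$$\mathrm{sim}(P,C)=\sum_{p\in P}\max_{c\in C}\frac{\langle p,c\rangle}{\|p\|\,\|c\|},$$
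and let $opt_k(P)$ be the maximum over all $C$ with $|C|\le k$. An algorithm has ratio $\alpha$ if it finds such a $C$ with $\mathrm{sim}(P,C)\ge\alpha\, opt_k(P)$. The following results hold for cosine similarity and for Pearson correlation.

- For every $k\ge2$, ratio $(1-\epsilon)\alpha_k$ is achieved by a randomized algorithm in time polynomial in the input size, $k$ and $1/\epsilon$ (Theorem 3.1). The value $opt_k(P)$ can be approximated within the same ratio deterministically.
- For every fixed $k\ge 2$ and $\epsilon>0$, approximating $opt_k(P)$ within ratio $\alpha_k+\epsilon$ is NP-hard (Theorem 4.2). Hence, unless P = NP, no constant ratio is achievable for all $k$, and small weak coresets cannot be computed efficiently (Corollary 4.1).
- If the sign of the cosine or correlation is ignored, the exact threshold is $\mathrm E\max_{i\le k}|g_i|/\sqrt k$ (Theorem 5.1).

Some values of the threshold are:

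| $k$ | 2 | 3 | 4 | 5 | 10 | 100 |
|---|---|---|---|---|---|---|
| $\alpha_k$ | 0.798 | 0.733 | 0.686 | 0.650 | 0.541 | 0.253 |

**1.3 Our techniques.** Any $k$ centers lie in an affine subspace of dimension $k-1$. We relax the projection onto its direction space to a matrix $0\preceq Y\preceq I$. Gaussian centers with covariance proportional to $Y$ would give the right constant, but their lengths differ, so they cannot be normalized without loss. Instead we place a regular simplex in a random subspace. We use a distribution on subspaces for which a standard Gaussian vector in the subspace is a one-parameter mixture of Gaussians with diagonal covariance. This reduces the analysis to a sharp inequality in one variable.

For the lower bound we need instances whose projections all look Gaussian. As in [15, 6], we encode a constraint problem in a linear subspace. However, those reductions let a center distribute its length unevenly over the vertices of a label cover instance. For large $k$, different centers can then serve different vertices, and the gap we need is lost.

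We use tensor powers instead. A multilinear form in random signs is nearly Gaussian if its coefficient tensor has no large correlation with a product of two tensors. This principle underlies [8, 25, 7]. Gap hardness for finding product tensors in a subspace was shown by Harrow and Montanaro [16], see also [5], but through reductions of superpolynomial size. We observe that the problem is NP-hard for *bounded* factors. We then show that bounded factors are all that matter if the number of random signs is drawn from many widely separated scales.

## 2 Preliminaries

In this section we restate the objective in terms of partitions and collect some facts about Gaussian vectors.

**2.1 Centers and partitions.** We may scale the input vectors to unit length. It is convenient to allow other lengths as well, which act as weights. For a multiset $Q$ let $s(Q)=\sum_{p\in Q}p$.

LEMMA 2.1. *For every finite multiset $P\subseteq\mathbb R^d$,*
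$$\max_{\|c_1\|,\dots,\|c_k\|\le1}\ \sum_{p\in P}\max_i\langle p,c_i\rangle=\max_{P=P_1\sqcup\dots\sqcup P_k}\ \sum_{i=1}^k\|s(P_i)\| .$$
*Every partition yields unit centers of at least the same value.*

*Proof.* Given centers, assign each point to its best center. The left sum becomes $\sum_i\langle s(P_i),c_i\rangle\le\sum_i\|s(P_i)\|$. Given a partition, take $c_i=s(P_i)/\|s(P_i)\|$, or any unit vector if $s(P_i)=0$. □

In particular, $1\le opt_k(P)\le n$ for $k\ge2$.

The Pearson correlation of two nonconstant vectors is the cosine of their projections onto the hyperplane with coordinate sum zero. Conversely, $p\mapsto(p,-p)$ maps $\mathbb R^d$ into this hyperplane of $\mathbb R^{2d}$ and preserves cosines. By Lemma 2.1 the two clustering problems are therefore equivalent. From now on we consider only cosines.

**2.2 Gaussian constants.** Except in Section 5 we write $r=k-1$. Let $\chi_r$ be the length of a standard Gaussian vector $g\in\mathbb R^r$. Let $v_1,\dots,v_k\in\mathbb R^r$ be unit vectors with $\langle v_i,v_j\rangle=-1/r$ for $i\neq j$. They sum to zero. Define
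$$w_k=\mathrm E\max_i\langle g,v_i\rangle,\qquad \beta_r=\frac{\mathrm E\chi_r}{\sqrt r}\le1 .$$
The vector $(\langle g,v_i\rangle)_i$ has the law of $\sqrt{k/r}\,(g_i-\frac1k\sum_jg_j)_i$. Hence $\alpha_k=w_k/\sqrt r$.

THEOREM 2.1. ([22, Corollary 2.7]) *If $Z\in\mathbb R^k$ is a centered Gaussian vector with $\mathrm EZ_i^2\le1$ for all $i$, then $\mathrm E\max_iZ_i\le w_k$.*

This theorem is used only in the proof of Theorem 4.2. With the classical bound $\sqrt{2\ln k}$ in its place, our results would still give the threshold up to a factor $1+o(1)$ as $k\to\infty$.

The following numerical fact is proved in the appendix.

LEMMA 2.2. *For all $k\ge2$ and $y\in[0,1]$ we have $1-\beta_r\sqrt y\ge\alpha_k^2(1-y)$.*

## 3 Approximation algorithm

In this section we give an algorithm with ratio arbitrarily close to $\alpha_k$. The input vectors have unit length, $s=s(P)$, and $0<\epsilon<1/7$. Numerical precision is discussed in the appendix.

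**3.1 A convex relaxation.** Let $\mathcal F_r$ be the set of symmetric $d\times d$ matrices $Y$ with $0\preceq Y\preceq I$ and $\operatorname{tr}Y\le r$. Define
$$R(Y)=\sum_{p\in P}\sqrt{p^{\mathrm T}Yp},\qquad U(Y)=s^{\mathrm T}(I-Y)s+R(Y)^2 .$$
The function $R(Y)^2=\sum_{p,q}\sqrt{p^{\mathrm T}Yp\cdot q^{\mathrm T}Yq}$ is a sum of geometric means of linear functions. So $U$ is concave and nonnegative on $\mathcal F_r$, and maximizing it is a semidefinite program. Let $U^*$ be the maximum.

LEMMA 3.1. $opt_k(P)^2\le U^*$.

*Proof.* Let $C$ be an optimal set of unit centers. Let $a$ be the point of its affine hull closest to the origin, and let $\Pi\in\mathcal F_r$ be the orthogonal projection onto the direction space of this hull. Then $\Pi a=0$, and each $c\in C$ satisfies $c=a+\Pi c$ and $\|\Pi c\|^2=1-\|a\|^2$. By the Cauchy–Schwarz inequality,
$$\mathrm{sim}(P,C)\le\|a\|\,\|s-\Pi s\|+\sqrt{1-\|a\|^2}\,R(\Pi)\le\sqrt{U(\Pi)}.\qquad\square$$

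**3.2 Rounding.** Let $N=d+2r+2$ and identify $\mathbb R^d$ with the first $d$ coordinates of $\mathbb R^N$. The main step is the following lemma, which we prove in Section 3.3.

LEMMA 3.2. *Let $r\ge1$ and $y_1,\dots,y_d\in[\epsilon/d,1]$ with $\sum_jy_j\le r$. In time polynomial in $d$, $r$ and $1/\epsilon$ one can sample an $r$-dimensional subspace $L\subseteq\mathbb R^N$ whose orthogonal projection $\Pi$ satisfies, for all $p\in\mathbb R^d$,*
$$\mathrm E\|\Pi p\|\ge(1-2\epsilon)\beta_r\Big(\sum_jy_jp_j^2\Big)^{1/2},\qquad \mathrm E\|\Pi p\|^2\le\beta_r\sum_j\sqrt{y_j}\,p_j^2 .$$

**Algorithm SimplexCluster$(P,k)$:**

1. *Find $Y'\in\mathcal F_r$ with $U(Y')\ge(1-\epsilon)U^*$. Let $Y=(1-\epsilon)Y'+\frac\epsilon dI$, and pass to an orthonormal basis in which $Y=\operatorname{diag}(y_1,\dots,y_d)$.*
2. *Sample $L$ as in Lemma 3.2, and sample a uniformly random linear isometry $O:\mathbb R^r\to L$.*
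3. *Put each $p\in P$ into a cluster $P_i$ for which $\langle p,Ov_i\rangle$ is largest.*
4. *Run steps 2 and 3 independently $\lceil10k/\epsilon\rceil$ times. Return the centers that Lemma 2.1 gives for the best partition found.*

THEOREM 3.1. *Algorithm* SIMPLEXCLUSTER *runs in time polynomial in the input size, $k$ and $1/\epsilon$. With probability at least $0.9$ it returns a set $C$ of at most $k$ centers with*
$$\mathrm{sim}(P,C)\ge(1-7\epsilon)\,\alpha_k\,opt_k(P).$$
*Moreover, $\alpha_k\sqrt{U^*}\le opt_k(P)\le\sqrt{U^*}$.*

*Proof.* By concavity, $U(Y)\ge(1-\epsilon)^2U^*$. Consider one execution of steps 2 and 3. Let
$$A=\sum_i\|s(P_i)\|,\qquad G=\sum_{p\in P}\max_i\langle p,Ov_i\rangle=\sum_i\langle s(P_i),Ov_i\rangle .$$
The triangle inequality, applied to the planar vectors $(\|s(P_i)-\Pi s(P_i)\|,\|\Pi s(P_i)\|)$, gives
$$A^2\ge\Big(\sum_i\|s(P_i)-\Pi s(P_i)\|\Big)^2+\Big(\sum_i\|\Pi s(P_i)\|\Big)^2\ge\|s-\Pi s\|^2+G^2 .$$
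By Lemmas 3.2 and 2.2,
$$\mathrm E\|s-\Pi s\|^2\ge\sum_j(1-\beta_r\sqrt{y_j})\,s_j^2\ge\alpha_k^2\,s^{\mathrm T}(I-Y)s .$$
Given $L$, the vector $O^{\mathrm T}p$ is uniform on the sphere of radius $\|\Pi p\|$ in $\mathbb R^r$. Therefore
$$\mathrm EG=\frac{w_k}{\mathrm E\chi_r}\sum_{p\in P}\mathrm E\|\Pi p\|\ge(1-2\epsilon)\,\alpha_kR(Y).$$
Since $\mathrm EG^2\ge(\mathrm EG)^2$, we obtain
$$\mathrm EA^2\ge(1-2\epsilon)^2\alpha_k^2U(Y)\ge(1-6\epsilon)\,\alpha_k^2U^* .$$

We always have $A^2\le opt_k(P)^2\le U^*$. Letting $\epsilon\to0$ proves the last statement of the theorem. It also follows that $A^2\ge(1-7\epsilon)\alpha_k^2U^*$ with probability at least $\epsilon\alpha_k^2$. As $\mathrm E\max(g_1,g_2)=1/\sqrt\pi$, we have $\alpha_k^2\ge1/(\pi k)$. So all repetitions fail with probability at most $e^{-10/\pi}<0.1$. □

**3.3 Proof of Lemma 3.2.** We first define a family of distributions on subspaces. Then we prove a sharp inequality that holds for every member of the family. Finally, we use this inequality to find a member that fits $y$.

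Let $b_1,\dots,b_N>0$ and $B=\operatorname{diag}(b_j)$. Let $\xi>0$ be a random variable with density proportional to
$$\xi^{r/2-1}\prod_{j=1}^N(1+\xi b_j)^{-1/2}.\tag{3.1}$$
This function is integrable because $N>r$. Define
$$\rho_j=\frac{\xi b_j}{1+\xi b_j},\qquad h_j=\mathrm E\sqrt{\rho_j}.$$
Given $\xi$, let $L$ be the span of $r$ independent centered Gaussian vectors. The first has covariance $\operatorname{diag}(\rho_j)$ and the others have covariance $B$.

The next claim is a probabilistic form of a known fact from integral geometry: suitable powers of the radial function of an ellipsoid are dual Radon transforms of positive measures, cf. [14].

CLAIM 3.1. *For all $p\in\mathbb R^N$ we have $\mathrm E\|\Pi p\|\ge(\sum_jh_j^2p_j^2)^{1/2}$ and $\mathrm E\|\Pi p\|^2\le\sum_jh_jp_j^2$.*

*Proof.* Let $\gamma_B$ be the density of an $N\times r$ matrix with independent $\mathcal N(0,B)$ columns. Consider a pair $(W,x)\in\mathbb R^{N\times r}\times\mathbb R^r$ with density proportional to $\gamma_B(W)\,e^{-\|Wx\|^2/2}$. Integrating over $W$ gives $\prod_j(1+\|x\|^2b_j)^{-1/2}$. So the total mass is finite, and $\xi=\|x\|^2$ has density (3.1).

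Condition on $x$, and extend $o_1=x/\|x\|$ to an orthonormal basis $o_1,\dots,o_r$. Under $\gamma_B$ the vectors $Wo_i$ are independent with law $\mathcal N(0,B)$. The exponential factor affects only $Wx=\sqrt\xi\,Wo_1$. It changes the covariance of $Wx$ to $((\xi B)^{-1}+I)^{-1}=\operatorname{diag}(\rho_j)$. Hence the range of $W$ has the law of $L$.

If we condition on $W$ instead, then $Wx$ is a standard Gaussian vector in the range of $W$. So $\langle p,Wx\rangle$ is a centered Gaussian of variance $\|\Pi p\|^2$ given $W$, and of variance $\sum_j\rho_jp_j^2$ given $x$. Computing its first absolute moment and its second moment in both ways gives
$$\mathrm E\|\Pi p\|=\mathrm E\Big(\sum_j\rho_jp_j^2\Big)^{1/2},\qquad\mathrm E\|\Pi p\|^2=\sum_j\mathrm E[\rho_j]\,p_j^2 .$$
Now use the convexity of the Euclidean norm and $\rho_j\le\sqrt{\rho_j}$. □

Let $u=\ln\xi$ and $T=\sum_j\rho_j$. Then $T$ is an increasing function of $u$. The density of $u$ has logarithmic derivative $(r-T)/2$ and decays exponentially in both directions. Integration by parts gives $\mathrm E[(T-r)\psi(u)]=2\,\mathrm E\psi'(u)$ for every smooth $\psi$ with bounded derivative. We mark an independent copy by a tilde. Taking $\psi=1$, and then applying the formula to each of the two copies, we get
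$$\mathrm ET=r,\qquad \mathrm E\big[(T-\tilde T)\,\psi(u-\tilde u)\big]=4\,\mathrm E\,\psi'(u-\tilde u).\tag{3.2}$$

CLAIM 3.2. *For all $b$ we have $\sum_{j=1}^Nh_j^2\ge r\beta_r^2$. Moreover, $\beta_r^2\ge\frac12$.*

*Proof.* The number $\ln(\rho_j/\tilde\rho_j)$ lies between $0$ and $u-\tilde u$. Therefore
$$\big(\sqrt{\rho_j}-\sqrt{\tilde\rho_j}\big)^2=(\rho_j-\tilde\rho_j)\tanh\frac{\ln(\rho_j/\tilde\rho_j)}4\le(\rho_j-\tilde\rho_j)\tanh\frac{u-\tilde u}4 .$$
Sum over $j$, take expectations, and use (3.2) with $\psi(x)=\tanh(x/4)$. This yields
$$r-\sum_jh_j^2=\sum_j\operatorname{Var}\sqrt{\rho_j}\le\frac12\,\mathrm E\operatorname{sech}^2\frac{u-\tilde u}4 .\tag{3.3}$$

Let $u_0=\ln\chi_r^2$. Its density has logarithmic derivative $(r-e^{u_0})/2$. So the same calculation applies with the single term $e^{u_0}$ in place of the $\rho_j$, and now it holds with equality:
$$r-r\beta_r^2=\operatorname{Var}\chi_r=\frac12\,\mathrm E\operatorname{sech}^2\frac{u_0-\tilde u_0}4 .\tag{3.4}$$
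In particular $\beta_r^2\ge1-\frac1{2r}\ge\frac12$.

It remains to compare the right sides of (3.3) and (3.4). We have $\prod_j(1+\xi b_j)^{-1/2}=\mathrm E\exp(-\frac\xi2\sum_jb_jg_j^2)$ for independent standard Gaussians $g_j$. Hence (3.1) is a scale mixture of $\chi_r^2$ densities. In other words, $u$ has the law of $u_0+\zeta$ for some $\zeta$ independent of $u_0$, and so $|\mathrm Ee^{\mathrm itu}|\le|\mathrm Ee^{\mathrm itu_0}|$ for all real $t$.

The function $\operatorname{sech}$ is a characteristic function. Thus $\operatorname{sech}^2(x/4)=\int e^{\mathrm itx}\,d\nu(t)$ for a probability measure $\nu$, and
$$\mathrm E\operatorname{sech}^2\frac{u-\tilde u}4=\int|\mathrm Ee^{\mathrm itu}|^2d\nu(t)\le\int|\mathrm Ee^{\mathrm itu_0}|^2d\nu(t)=\mathrm E\operatorname{sech}^2\frac{u_0-\tilde u_0}4.\qquad\square$$

We choose $b$ by an ascending process, as in auctions with gross substitutes [17].

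CLAIM 3.3. *In polynomial time one can find $b$ with $(1-2\epsilon)\beta_r\sqrt{y_j}\le h_j\le\beta_r\sqrt{y_j}$ for all $j\le d$.*

*Proof.* Fix $b_j=1$ for the $2r+2$ coordinates $j>d$. For $j\le d$ let $\tau_j=(1-\epsilon)\beta_r\sqrt{y_j}$, and start with $b_j=\tau_j^2$. In each round, compute every $h_j$ with $j\le d$ up to an additive error of $\epsilon^2\tau_j/4$. If some computed value is below $\tau_j$, multiply one such $b_j$ by $1+\epsilon$. Otherwise stop. At termination the lower bound of the claim holds.

We show that throughout the process
$$h_j^2\le(1-\epsilon)\beta_r^2y_j\qquad\text{for all }j\le d.\tag{3.5}$$
Raising one $b_j$ multiplies (3.1) by a decreasing function of $\xi$, so it makes $\xi$ stochastically smaller. For $b_1=\dots=b_d=0$ the density is proportional to $\xi^{r/2-1}(1+\xi)^{-r-1}$, which has mean $1$. So initially $\mathrm E\xi\le1$ and $h_j^2\le b_j\mathrm E\xi\le\tau_j^2$.

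When $b_j$ is raised, no other $h_i$ increases, and $h_j^2$ grows by a factor of at most $1+\epsilon$. Its new value is at most $(1+\epsilon)(1+\epsilon^2/4)^2\tau_j^2\le(1-\epsilon)\beta_r^2y_j$. This proves (3.5).

Next we bound $b_j$ for $j\le d$. Let $\eta=\epsilon/16$. By (3.5) and Claim 3.2, the last $2r+2$ coordinates contribute at least $\epsilon r\beta_r^2$ to $\sum_ih_i^2$. They contribute equally, so $\mathrm E\rho_N\ge h_N^2\ge2\eta$. By (3.5) we also have $\mathrm E[1-\rho_j]\ge1-h_j\ge2\eta$. Hence, with probability at least $\eta^2$, both $\rho_N\ge\eta$ and $1-\tilde\rho_j\ge\eta$.

In this event $\xi\ge\eta$ and $\tilde\xi\le1/(\eta b_j)$. Suppose $b_j\ge2/\eta^2$. Then $\tilde\rho_N\le\tilde\xi\le\eta/2$, and so $T-\tilde T\ge\eta/2$ and $u-\tilde u\ge\ln(\eta^2b_j)$. The product $(T-\tilde T)(u-\tilde u)$ is never negative, and by (3.2) its expectation is $4$. We conclude that $\frac12\eta^3\ln(\eta^2b_j)\le4$.

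Thus $\ln b_j\le\mathcal O(\epsilon^{-3})$ at all times. Initially $b_j=\Omega(\epsilon/d)$. So the process stops after $\mathcal O\big(\frac d\epsilon(\epsilon^{-3}+\log d)\big)$ rounds. □

Claims 3.1 and 3.3 together prove Lemma 3.2. □

## 4 Hardness of approximation

In this section we show that the ratio $\alpha_k$ cannot be improved. We derive this from a statement about arbitrary Lipschitz objectives.

Let $F:\mathbb R^k\to\mathbb R$ be $1$-Lipschitz with $F(0)=0$. For a multiset $P$ of $n$ vectors of any lengths define
$$\mathrm{val}_F(P)=\max_{\|c_1\|,\dots,\|c_k\|\le1}\ \frac1n\sum_{p\in P}F\big(\langle p,c_1\rangle,\dots,\langle p,c_k\rangle\big).$$
Let $\omega(F)$ be the supremum of $\mathrm EF(Z)$ over all centered random vectors $Z\in\mathbb R^k$ with $\mathrm EZ_i^2\le1$ for all $i$. Let $\gamma(F)$ be the same supremum over Gaussian $Z$ only. Then $0\le\gamma(F)\le\omega(F)\le\sqrt k$.

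THEOREM 4.1. *For every such $F$ and every $\epsilon>0$ there is a polynomial-time map from 3-SAT formulas to multisets $P$ of rational vectors of polynomially bounded length such that*

*i) $\mathrm{val}_F(P)\ge\omega(F)-\epsilon$ if the formula is satisfiable, and*

*ii) $\mathrm{val}_F(P)\le\gamma(F)+\epsilon$ otherwise.*

THEOREM 4.2. *For every $k\ge2$ and $\epsilon>0$ it is NP-hard to approximate $opt_k(P)$ within ratio $\alpha_k+\epsilon$.*

*Proof.* Let $F(z)=\max_iz_i$. Theorem 2.1 gives $\gamma(F)\le w_k$. For uniformly random $j\in[k]$, the vector $Z=\sqrt r\,(\langle v_j,v_i\rangle)_i$ is centered and has unit variances. Hence $\omega(F)\ge\sqrt r$.

Apply Theorem 4.1 with accuracy $\eta$, and let $P'$ contain $\lfloor\|p\|/\eta\rfloor$ copies of each $p\in P$. By Lemma 2.1, $\mathrm{val}_F(P)$ is attained by unit centers. So $\frac\eta n\,opt_k(P')$ differs from $\mathrm{val}_F(P)$ by at most $\eta$. This quantity is therefore at least $\sqrt r-2\eta$ in the satisfiable case, and at most $w_k+2\eta$ otherwise. As $\eta\to0$ the ratio tends to $\alpha_k$. □

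COROLLARY 4.1. *Fix $k\ge2$ and $\epsilon>0$. Unless P = NP, no polynomial-time algorithm computes from $P$ a weighted set $S$ of $\mathcal O(\log(nd))$ vectors such that every $(1-\epsilon)$-approximate solution for $S$ has ratio $\alpha_k+\epsilon$ for $P$.*

*Proof.* By Lemma 2.1 we could solve $S$ by trying its $k^{|S|}$ partitions. □

For randomized algorithms, both lower bounds hold unless NP $\subseteq$ BPP.

The rest of this section proves Theorem 4.1. All finite sets carry the uniform probability measure, and norms and inner products of functions refer to this measure.

**4.1 Flat vectors in a subspace.** We start by encoding a formula in a subspace. The use of equations with four terms is borrowed from Aaronson et al. [1].

LEMMA 4.1. *There is a constant $c\in(0,1]$ and a polynomial-time map from 3-SAT formulas to a finite set $\Omega$ and a rational subspace $V\subseteq L_2(\Omega)$ with the following properties. If the formula is satisfiable, then $V$ contains a $\pm1$-valued function. Otherwise, every $e$ in the complexification $V_{\mathbb C}$ with $\|e\|_2=1$ satisfies $\big\||e|^2-1\big\|_1\ge c$.*

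*Proof.* We use the PCP theorem [4], followed by the standard local reduction to 1-in-3-SAT [26]. For an absolute constant $\eta_0>0$, this gives a 1-in-3-SAT instance that is satisfiable if the formula is, and in which otherwise every assignment violates at least an $\eta_0$ fraction of the clauses.

Encode true as $1$ and false as $-1$, and add a variable $x_0$. A clause with literals $l_1,l_2,l_3\in\{\pm x_j\}$ becomes the equation $x_0+l_1+l_2+l_3=0$. For $x_0=1$ it says that exactly one literal is true. The equations are invariant under a global sign change. So in the unsatisfiable case every $\pm1$ vector violates an $\eta_0$ fraction of them.

Let $\Omega$ be the set of pairs of an equation and one of its four terms. Every vector $x$ defines a function on $\Omega$ by evaluating the terms. Let $V$ consist of the functions defined by real solutions of the system. The first property is clear.

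Now let the formula be unsatisfiable. Let $e\in V_{\mathbb C}$ be defined by a complex solution $x$, and let $\Delta=\||e|^2-1\|_1$. Put $z_j=x_j/|x_j|$, or $z_j=1$ if $x_j=0$. Then $|z_j-x_j|\le\big||x_j|^2-1\big|$. So at $z$ the left sides of the equations have average modulus at most $4\Delta$.

Round each $z_j$ to the sign of $\operatorname{Re}(\vartheta z_j)$, where $\vartheta$ is uniform on the unit circle. For unit complex numbers $t=(t_1,\dots,t_4)$, let $\pi(t)$ be the probability that their rounded values have nonzero sum. The function $\pi$ is continuous. It vanishes if $\sum t_i=0$, because four unit complex numbers with sum zero form two antipodal pairs. By compactness there is a constant $K\ge1$ with $\pi(t)\le\eta_0/2+K|\sum t_i|$ for all $t$. Averaging over the equations gives $\eta_0\le\eta_0/2+4K\Delta$. Take $c=\eta_0/(8K)$. □

**4.2 A product test for bounded functions.** Let $J$ be the orthogonal projection onto $V$, extended to complex functions. Then
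$$Q_0=\tfrac12(J\otimes J)(I+\mathrm{swap})$$
is the orthogonal projection of $L_2(\Omega^2)$ onto the symmetric part of $V\otimes V$. For even $m$ let $X=\Omega^m$. We call its $m$ coordinates *sites*. Let $Q_l$ be the operator on $L_2(X^2)$ that applies $Q_0$ to site $l$ of the two arguments. These projections commute. Put $Q_S=\prod_{l\in S}Q_l$ for $S\subseteq[m]$, and $Q=Q_{[m]}$.

This is the product test of Harrow and Montanaro [16], restricted to $V$. We also use their idea of writing the test as a mixture of product operators.

LEMMA 4.2. *For every $\delta>0$ there is an $m$, independent of the formula, such that the following holds. If the formula is satisfiable, then $Q(\phi\otimes\phi)=\phi\otimes\phi$ for some $\phi:X\to\{\pm1\}$. Otherwise, for all real functions $a,b$ on $X$,*
$$\|Q(a\otimes b)\|_2\le\delta\,\|a\|_\infty\|b\|_\infty .$$

*Proof.* In the satisfiable case take $\phi=e^{\otimes m}$, where $e\in V$ is $\pm1$-valued. Now assume that the formula is unsatisfiable. We may assume $V\ne\{0\}$. Let $\kappa=c^2/64$.

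*One site.* Let $T$ be a set of sites and let $a,b$ be complex functions on $\Omega^T$. For $l\in T$ put
$$\Delta_l(a)=\big\|\,\mathrm E\big[|a|^2\ \big|\ \text{site }l\big]-\|a\|_2^2\,\big\|_1 .$$
We claim that
$$\|Q_l(a\otimes b)\|_2^2\le\big((1-\kappa)\|a\|_2^2+\Delta_l(a)\big)\|b\|_2^2 .\tag{4.1}$$
By homogeneity assume $\|a\|_2=\|b\|_2=1$. If $\Delta_l(a)\ge c/2$, the right side is at least $1$ and there is nothing to prove. So let $\Delta_l(a)<c/2$.

Let $\Lambda_a$ and $\Lambda_b$ be the partial traces of $aa^*$ and $bb^*$ over all sites except $l$. They are positive semidefinite with trace $1$. Let $\lambda$ be the largest eigenvalue of $J\Lambda_aJ$, with unit eigenvector $e\in V_{\mathbb C}$. Then
$$\|Q_l(a\otimes b)\|_2^2=\tfrac12\big(\operatorname{tr}(J\Lambda_a)\operatorname{tr}(J\Lambda_b)+\operatorname{tr}(J\Lambda_aJ\Lambda_b)\big)\le\tfrac12(1+\lambda).$$
Since $\langle\Lambda_ae,e\rangle=\lambda$, there is a unit function $a'$ on the other sites with $\langle a,e\otimes a'\rangle=\sqrt\lambda$. By the Cauchy–Schwarz inequality,
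$$\big\||a|^2-|e\otimes a'|^2\big\|_1\le2\|a-e\otimes a'\|_2\le\sqrt{8(1-\lambda)} .$$
Averaging over the other sites and using Lemma 4.1, we get $c\le\Delta_l(a)+\sqrt{8(1-\lambda)}$. So $1-\lambda\ge c^2/32$, which proves (4.1).

The functions inside the norms $\Delta_l(a)$ are projections of $|a|^2$ onto pairwise orthogonal subspaces. Hence $\sum_{l\in T}\Delta_l(a)^2\le\|a\|_4^4$. Averaging (4.1) over $l$ gives
$$\frac1{|T|}\sum_{l\in T}\|Q_l(a\otimes b)\|_2^2\le(1-\kappa)\|a\|_2^2\|b\|_2^2+\frac{\|a\|_4^2\|b\|_4^2}{\sqrt{|T|}} .\tag{4.2}$$

*Many sites.* Let $a,b:X\to[-1,1]$ and $q(S)=\|Q_S(a\otimes b)\|_2^2$. Fix $S$ with $|S|<m/2$ and let $T=[m]\setminus S$.

A standard complex Gaussian vector $g$ in $V_{\mathbb C}$ satisfies $\mathrm E(g\otimes g)(g\otimes g)^*=2Q_0$. Let $G$ be the tensor product of independent copies of $g$, one for each site in $S$. Then $\mathrm E(G\otimes G)(G\otimes G)^*=2^{|S|}Q_S$ on these sites. For $v\in\Omega^T$ put $a_G(v)=\langle a(\cdot,v),G\rangle$, and define $b_G$ in the same way. For $l\in T$ we obtain
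$$q(S)=2^{-|S|}\,\mathrm E\,\|a_G\|_2^2\|b_G\|_2^2,\qquad q(S\cup\{l\})=2^{-|S|}\,\mathrm E\,\|Q_l(a_G\otimes b_G)\|_2^2 .$$
Because $a$ is bounded by $1$, every $v$ satisfies
$$2^{-|S|}\,\mathrm E|a_G(v)|^4=\big\|Q_S\big(a(\cdot,v)\otimes a(\cdot,v)\big)\big\|_2^2\le1 .$$
The same holds for $b$. By the Cauchy–Schwarz inequality, $2^{-|S|}\mathrm E\|a_G\|_4^2\|b_G\|_4^2\le1$.

Apply (4.2) to $a_G,b_G$ and take expectations. It follows that some $l\in T$ satisfies
$$q(S\cup\{l\})\le(1-\kappa)\,q(S)+\sqrt{2/m}.$$
Start from $q(\emptyset)\le1$ and add $m/2$ sites in this way. Since $q$ does not increase when sites are added, $q([m])\le(1-\kappa)^{m/2}+\kappa^{-1}\sqrt{2/m}$. This is at most $\delta^2$ for large $m$. □

Let $H_1=L_2(X)$. For $j\ge2$ let $H_j$ be the space of real symmetric functions on $X^j$ that are fixed when $Q$ is applied to any two arguments. In the satisfiable case, $\phi^{\otimes j}$ is a unit vector in $H_j$. In the unsatisfiable case, all $f\in H_j$, all $1\le i<j$, and all real functions $A$ on $X^i$ and $B$ on $X^{j-i}$ satisfy
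$$|\langle f,A\otimes B\rangle|\le\delta\,\|f\|_2\|A\|_\infty\|B\|_\infty .\tag{4.3}$$
Indeed, apply $Q$ to one argument of $A$ and one argument of $B$. This does not change the inner product with $f$. Lemma 4.2, used for each value of the other arguments, shows that the resulting function has norm at most $\delta\|A\|_\infty\|B\|_\infty$.

**4.3 Random multilinear forms.** Fix a degree $D$. A *kernel* is a tuple $f=(f_1,\dots,f_D)$ of symmetric functions $f_j:X^j\to\mathbb R$, with norm $\|f\|^2=\sum_j\|f_j\|_2^2$. For $t\ge D$ choose $x_1,\dots,x_t\in X$ and $\sigma_1,\dots,\sigma_t\in\{\pm1\}$ independently and uniformly. Define
$$Z_t(f)=\sum_{j=1}^D\binom tj^{-1/2}\sum_{i_1<\dots<i_j}f_j(x_{i_1},\dots,x_{i_j})\,\sigma_{i_1}\cdots\sigma_{i_j}.$$
Then $Z_t$ is linear in $f$ and $\mathrm EZ_t(f)^2=\|f\|^2$. For a $k$-tuple $\mathbf f=(f^1,\dots,f^k)$ of kernels we write $Z_t(\mathbf f)\in\mathbb R^k$ for the vector of the $Z_t(f^i)$, all computed from the same sample.

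For $j\ge2$, let $\|f_j\|_{\mathrm{op}}$ be the maximum of $\langle f_j,A\otimes B\rangle$ over $1\le i<j$ and over $A\in L_2(X^i)$ and $B\in L_2(X^{j-i})$ of unit norm. Put $\|f_1\|_{\mathrm{op}}=0$.

LEMMA 4.3. *Given $F$, $D$ and $\epsilon$, there is a $\theta\in(0,\epsilon]$ and a function $t_0$, both independent of $X$, with the following property. Let $K\ge2$ and $t\ge t_0(K)$. If $\|f^i\|\le1$, $\|f^i_j\|_\infty\le K$ and $\|f^i_j\|_{\mathrm{op}}\le\theta$ for all $i,j$, then $\mathrm EF(Z_t(\mathbf f))\le\gamma(F)+\epsilon$.*

This is a central limit theorem of a familiar type [8, 25, 7]. What matters for us is that $\theta$ does not depend on $K$. A proof is given in the appendix.

**4.4 Proof of Theorem 4.1.** We may assume $\epsilon<1$. It suffices to prove the theorem with error $(3+\sqrt k)\epsilon$ in place of $\epsilon$.

*Choice of the degree.* Take a centered $Z$ with variances at most $1$ and $\mathrm EF(Z)\ge\omega(F)-\epsilon$. Like every distribution on $\mathbb R^k$, its law is the image of one standard Gaussian $g$ under a measurable map. Expanding this map in the orthonormal Hermite polynomials $\mathrm{He}_j$, we may write
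$$Z_i=\sum_{j\ge1}a_{ij}\mathrm{He}_j(g),\qquad\sum_ja_{ij}^2\le1 .$$
Choose $D$ so that cutting off the series at degree $D$ changes $Z$ by at most $\epsilon$ in $L_2$.

Let $E_j$ be $\binom tj^{-1/2}$ times the $j$-th elementary symmetric polynomial of $t$ independent uniform signs. Then $E_0=1$ and
$$E_1E_j=\sqrt{(j+1)\big(1-\tfrac jt\big)}\,E_{j+1}+\sqrt{j\big(1-\tfrac{j-1}t\big)}\,E_{j-1}.$$
As $t\to\infty$ this becomes the Hermite recurrence, and $E_1$ converges in law to $g$. So $(E_j)_{j\le D}$ converges in law to $(\mathrm{He}_j(g))_{j\le D}$, with bounded second moments. Hence there is a $t^*\ge D$ such that for all $t\ge t^*$
$$\mathrm EF\Big(\big(\textstyle\sum_{j\le D}a_{ij}E_j\big)_{i\le k}\Big)\ge\omega(F)-3\epsilon .\tag{4.4}$$

*Choice of the scales.* Take $\theta$ and $t_0$ from Lemma 4.3. Let $M=\lceil4k/(\epsilon\theta^2)\rceil$ and $K_1=2$. For $s=1,\dots,M$ define
$$t_s=\max\{t^*,t_0(K_s)\},\qquad K_{s+1}=\max\Big\{\frac{4K_s^2}{\theta^3},\ \frac{kD\,t_s^D}{\epsilon}\Big\}.$$
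Finally, let $\delta=1/K_{M+1}$ and take $m$ from Lemma 4.2. All these numbers depend only on $F$ and $\epsilon$.

*The instance.* Our Euclidean space is $H=H_1\oplus\dots\oplus H_D$. Choose $s\in[M]$ uniformly, and then a sample of length $t_s$. Let $p\in H$ be the vector with $\langle p,f\rangle=Z_{t_s}(f)$ for all $f\in H$.

Let $t=\max_st_s$. All outcome probabilities are integer multiples of $1/(M(2|X|)^t)$, and $\|p\|\le D(t|X|)^{D/2}$. So $p$ is uniform on a multiset $P$ of polynomial size whose vectors have polynomial length. The space $H$ is defined by a rational linear system of polynomial size. Thus we can compute the vectors of $P$, in an orthonormal basis of $H$, to any constant accuracy. Since $F$ is Lipschitz, we ignore this rounding. We have
$$\mathrm{val}_F(P)=\max_{\mathbf f}\ \frac1M\sum_{s=1}^M\mathrm EF(Z_{t_s}(\mathbf f)),$$
where $f^1,\dots,f^k$ range over the unit ball of $H$.

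*Satisfiable formulas.* Let $f^i_j=a_{ij}\phi^{\otimes j}$. Then $f^i\in H$ and $\|f^i\|\le1$. The products $\sigma_l\phi(x_l)$ are independent uniform signs. So (4.4) gives $\mathrm{val}_F(P)\ge\omega(F)-3\epsilon$.

*Unsatisfiable formulas.* Let $f^1,\dots,f^k$ lie in the unit ball of $H$. For a scale $s$, split each function $f=f^i_j$ as $f^{\mathrm{lo}}+f^{\mathrm{mid}}+f^{\mathrm{hi}}$ by restricting it to the sets
$$\{|f|\le K_s\},\qquad\{K_s<|f|\le K_{s+1}\},\qquad\{|f|>K_{s+1}\}.$$
All three parts are symmetric, and $\|f^{\mathrm{hi}}\|_1\le1/K_{s+1}$.

Let $\mu_s^2$ be the sum of $\|f^{\mathrm{mid}}\|_2^2$ over all $i,j$. The middle ranges of different scales are disjoint, so $\sum_s\mu_s^2\le k$. Call $s$ *good* if $\mu_s\le\theta/2$. At most $4k/\theta^2\le\epsilon M$ scales are not good.

Fix a good scale $s$. We claim that $\|f^{\mathrm{lo}}\|_{\mathrm{op}}\le\theta$ for each $f=f^i_j$. Suppose that this norm is $\lambda>\theta$, attained by unit functions $A$ and $B$. They are singular vectors of $f^{\mathrm{lo}}$, that is, $\lambda A(x)=\mathrm E_y[f^{\mathrm{lo}}(x,y)B(y)]$, and likewise for $B$. Therefore $\|A\|_\infty,\|B\|_\infty\le K_s/\theta$. Using (4.3) we get
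$$\lambda=\langle f-f^{\mathrm{hi}}-f^{\mathrm{mid}},A\otimes B\rangle\le\frac{K_s^2}{\theta^2}\Big(\delta+\frac1{K_{s+1}}\Big)+\frac\theta2\le\theta ,$$
a contradiction.

So Lemma 4.3 applies and gives $\mathrm EF(Z_{t_s}(\mathbf f^{\mathrm{lo}}))\le\gamma(F)+\epsilon$. The middle part is small in $L_2$ and the high part is small in $L_1$:
$$\mathrm E\|Z_{t_s}(\mathbf f^{\mathrm{mid}})\|\le\mu_s\le\epsilon,\qquad \mathrm E\|Z_{t_s}(\mathbf f^{\mathrm{hi}})\|\le\frac{k}{K_{s+1}}\sum_{j\le D}\binom{t_s}j^{1/2}\le\epsilon .$$
Hence $\mathrm EF(Z_{t_s}(\mathbf f))\le\gamma(F)+3\epsilon$ for good $s$. For every other $s$ this expectation is at most $\sqrt k$. Averaging over $s$ gives $\mathrm{val}_F(P)\le\gamma(F)+(3+\sqrt k)\epsilon$. □

## 5 Application to absolute correlation

In gene expression analysis, strongly anticorrelated profiles are often meant to share a cluster [9]. In this section we treat the corresponding objective $\sum_{p\in P}\max_{c\in C}|\cos(p,c)|$.

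THEOREM 5.1. *Let $k\ge1$ and $\bar\alpha_k=\mathrm E\max_{i\le k}|g_i|/\sqrt k$. The absolute objective has a randomized approximation algorithm with ratio $(1-\epsilon)\bar\alpha_k$ and running time polynomial in the input size, $k$ and $1/\epsilon$. For fixed $k$ and $\epsilon>0$, ratio $\bar\alpha_k+\epsilon$ is NP-hard.*

*Proof.* Here we take $r=k$. Projecting onto the span of the optimal centers shows that the optimum is at most $\max_{Y\in\mathcal F_k}R(Y)$.

Run steps 1 and 2 of SIMPLEXCLUSTER with $R^2$ in place of $U$. As centers $c_1,\dots,c_k$ take the images under $O$ of the standard basis of $\mathbb R^k$. By Lemma 3.2,
$$\mathrm E\max_i|\langle p,c_i\rangle|=\frac{\bar\alpha_k}{\beta_k}\,\mathrm E\|\Pi p\|\ge(1-2\epsilon)\,\bar\alpha_k\sqrt{p^{\mathrm T}Yp}.$$
Projecting the centers to $\mathbb R^d$ and replacing them by unit vectors in the same directions does not decrease the objective. Repetition as in Theorem 3.1 and a rescaling of $\epsilon$ give the algorithm.

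For the lower bound let $F(z)=\max_i|z_i|$. A uniformly random signed basis vector, scaled by $\sqrt k$, shows that $\omega(F)\ge\sqrt k$. Šidák's inequality [27] states that $\Pr[\max_i|Z_i|\le x]\ge\prod_i\Pr[|Z_i|\le x]$ for every centered Gaussian vector $Z$. It gives $\gamma(F)\le\sqrt k\,\bar\alpha_k$. Now argue as in Theorem 4.2. □

## 6 Conclusion

We have determined the best polynomial-time approximation ratio for maximizing cosine similarity or Pearson correlation with $k$ centers, for every $k\ge2$. One semidefinite program attains it. In contrast to the Bregman $k$-median problems of [2], there is no approximation scheme and no efficient construction of small weak coresets unless P = NP.

Several questions remain. Can the rounding be derandomized? What is the threshold for vectors with nonnegative entries, such as term frequency vectors? In our hard instances the average cosine is small. How does the best ratio depend on $opt_k(P)/n$ when $k$ is part of the input? Finally, for which other objectives $F$ is the gap in Theorem 4.1 optimal?

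## A Appendix

**A.1 Proof of Lemma 2.2.** Each $\langle g,v_i\rangle$ is a standard Gaussian. So $w_k\le\sqrt{2\ln k}$, and $w_k\le x+k\,\mathrm E(g_1-x)_+$ for every $x$. We have $\mathrm E(g_1-1)_+=0.08331\ldots<\frac1{12}$ and $\mathrm E(g_1-\frac12)_+=0.1977\ldots<\frac15$.

For $k\ge6$ we get $w_k^2\le r/2$. For $6\le k\le10$ this follows from $w_k\le1+k/12$, and for $k\ge11$ from $w_k^2\le2\ln k$. Hence $\alpha_k^2\le\frac12$ and
$$1-\alpha_k^2(1-y)\ge\tfrac12(1+y)\ge\sqrt y\ge\beta_r\sqrt y .$$

For $k\le5$ we have $\alpha_k\le0.8$. Indeed, $\alpha_2=\sqrt{2/\pi}$, and for $k=3,4,5$ we use $w_k\le\frac12+\frac k5$. Hence
$$1-\alpha_k^2(1-y)\ge0.36+0.64\,y\ge0.96\sqrt y .$$
This suffices, because $\beta_1,\dots,\beta_4$ equal $\sqrt{2/\pi}$, $\sqrt\pi/2$, $\sqrt{8/(3\pi)}$ and $3\sqrt{2\pi}/8$, all of which are below $0.95$. □

**A.2 Numerical precision.** The only nonstandard operations in Section 3 are computing $h_j$ and sampling $u=\ln\xi$.

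The logarithmic derivative $(r-T)/2$ of the density of $u$ is at most $N$ in absolute value. It is at least $\frac14$ when $e^u\sum_jb_j\le\frac12$. It is at most $-\frac12$ when $u\ge0$, because then the last $2r+2$ coordinates alone give $T\ge r+1$. So the density decays exponentially outside an explicit interval of length $\mathcal O(\epsilon^{-3}+\log N)$. Moreover, $\sqrt{\rho_j}$ is a bounded $1$-Lipschitz function of $u$. A grid of polynomial size therefore yields $h_j$, and a sample of $u$, with any inverse polynomial error. This is enough, since $\tau_j=\Omega(\sqrt{\epsilon/d})$.

All $|\ln b_j|$ are polynomially bounded and $1\le opt_k(P)\le n$. So polynomially many bits suffice for the semidefinite program, the change of basis, and the Gaussian samples.

**A.3 Proof of Lemma 4.3.** Suppose the lemma is false. Then there is a sequence of counterexamples, indexed by $\nu$, with $\theta\to0$, $K\ge2$ and $t\ge K^\nu$. In particular $K^q/t\to0$ for every fixed $q$. Passing to a subsequence, we may assume that the Gram matrix of $f^1,\dots,f^k$ converges to a matrix $\Sigma$ with $\Sigma_{ii}\le1$.

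We show that all mixed moments of $Z_t(\mathbf f)$ converge to those of $\mathcal N(0,\Sigma)$. Then $Z_t(\mathbf f)$ converges in law to $\mathcal N(0,\Sigma)$. Its second moments are bounded and $F$ is Lipschitz. So $\mathrm EF(Z_t(\mathbf f))$ tends to a limit that is at most $\gamma(F)$, which is a contradiction.

By multilinearity, it suffices to consider a product of $q$ homogeneous terms. Let their functions be $\varphi_1,\dots,\varphi_q\in\{f^i_j\}$, with degrees $j_1,\dots,j_q$ and total degree $\ell$. The $a$-th factor is
$$\frac{1+o(1)}{\sqrt{j_a!\,t^{j_a}}}\sum\varphi_a(x_{i_1},\dots,x_{i_{j_a}})\,\sigma_{i_1}\cdots\sigma_{i_{j_a}},$$
where the sum is over ordered tuples of distinct indices.

Expand the product and average over the signs. A term survives only if every index occurs an even number of times. The surviving terms in which some index occurs at least four times use at most $\ell/2-1$ distinct indices. Together they contribute $\mathcal O(K^q/t)=o(1)$.

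Every other surviving term defines a perfect matching of the $\ell$ argument positions, in which matched positions belong to different factors. Each such matching arises from $(1+o(1))\,t^{\ell/2}$ terms. Their common expectation is the mean of $\prod_a\varphi_a$ when each matched pair receives an independent uniform element of $X$. We call it the *value* of the matching. View the matching as a loopless multigraph on $[q]$. Its value is the product of the values of its connected components.

We bound the value of a component by processing its vertices in some order. At each time we keep a function of the variables on those edges that have exactly one processed endpoint. We start with the constant $1$, and we end with the value of the component. Processing vertex $a$ applies the integral operator with kernel $\varphi_a$, from its edges to earlier vertices to its edges to later vertices, tensored with the identity. This operator has norm at most $\|\varphi_a\|_2\le1$. If $a$ has both an earlier and a later neighbor, the norm is at most $\|\varphi_a\|_{\mathrm{op}}\le\theta$.

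So every component has value at most $1$ in modulus. A component with at least three vertices has a vertex with two distinct neighbors, and we can order it between them. The value of such a component is at most $\theta=o(1)$ in modulus.

Thus only matchings in which every component has two vertices contribute in the limit. A component $\{a,b\}$ requires $j_a=j_b$ and has value $\langle\varphi_a,\varphi_b\rangle$. It can be formed in $j_a!$ ways, which cancels the normalization. The moment is therefore
$$\sum_{\text{pairings of }[q]}\ \prod_{\{a,b\}}\langle\varphi_a,\varphi_b\rangle+o(1),$$
where functions of different degrees have inner product zero. Summed over the degrees, this is Wick's formula for the moments of $\mathcal N(0,\Sigma)$. □
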